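# Index & Spectrum in Deep Networks: Sharp Bounds at Every Level of Symmetry Breaking

Claude

*Autonomous unpublished manuscript*

## Abstract

When a critical point of a three-layer network of width $d$ has an isotropy group $G\le S_d$ of small index, its Hessian and Gauss–Newton matrices are known to have eigenvalues of large multiplicity. The known result requires an index below $2^d$. We give sharp bounds for every subgroup and every depth. With $a$ square layers, the entropy of the eigenvalue distribution is at most $\frac2d\log[S_d:G]+\log a+16$. This is optimal up to the additive constant at every index. When $\log[S_d:G]=o(d\log d)$, the optimal constant is $\log2+o(1)$. Moreover, if $|G|\ge(d-p)!$, there are at most $(1+o(1))ap^2$ distinct eigenvalues as $p\to\infty$, with optimal leading constant. The entropy inequality extends, with the same constants, to sets of approximate symmetries that need not form a group.

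## 1 Introduction

The Hessian of a trained neural network has a very large number of eigenvalues, yet most of them gather in a few narrow clusters (Sagun et al., 2017; Ghorbani et al., 2019). Symmetry offers one explanation. The Hessian and the Gauss–Newton (GN) matrix commute with the isotropy group of the weights, so irreducible representations of large degree force repeated eigenvalues.

Arjevani & Field (2020; 2021) developed this approach for two-layer networks and groups of the form $S_{d-p}\times S_p$. Arjevani (2024) gave a mechanism by which symmetry breaking (SB) critical points arise. More recently, Arjevani (2026) traced spectral clusters in many architectures to nearby reference configurations whose Hessians have rich invariances. Kühn & Rosenow (2026) related near-zero eigenvalues to weakly broken continuous symmetries. These analyses work with explicitly identified symmetries.

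The closest work to ours is *Geometry & Optimization of Three-Layer Networks: Symmetry Breaking as a Unifying Principle*, cited as [GO]. Its Theorem 1 assumes only that the isotropy group is large:
$$[S_d:G]<\binom dp<\frac12\binom d{\lfloor d/2\rfloor}.\tag{1.1}$$
It then organizes the spectrum into four eigenvalues of multiplicity about $(d-p)^2/2$, another $4p+7$ of multiplicity $d-p-1$, and $2p^2+5p+5$ remaining ones. The proof relies on the classification of subgroups satisfying (1.1) (Dixon & Mortimer, 1996, Section 5.2). This confines it to indices below $2^d$, whereas the index can be as large as $d!$.

We determine what the index forces throughout that range.

- We bound the entropy of the spectrum for every $G\le S_d$. In particular, some eigenvalue always has multiplicity $\Omega(|G|^{2/d})$, and this order is optimal.
- We find, to leading order, the largest possible number of distinct eigenvalues and the largest possible dimension of the space of equivariant maps. Both bounds improve on [GO] already within the range (1.1).
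- We locate two thresholds. An upper bound on the index guarantees multiplicities $\Theta(d^2)$ exactly when it is $e^{O(d)}$. It guarantees $o(d^2)$ distinct eigenvalues exactly when it is $e^{o(d\log d)}$.
- We show that the entropy bound needs neither exact symmetry nor a group.

Section 2 fixes the setting, Sections 3 and 4 describe the results, and Section 5 states the main theorem formally. Proofs are in the appendices.

## 2 Symmetry breaking and its rate

Let $d\ge2$, $a\ge1$ and $b,c\ge0$, with $b+c\le3a$. The weight space is
$$\mathbb W=M(d,d)^a\oplus(\mathbb R^d)^b\oplus\mathbb R^c,\qquad D:=\dim\mathbb W\in[ad^2,\ ad^2+3ad].$$
A permutation $g\in S_d$ with matrix $P_g$ acts by $W\mapsto P_gWP_g^\top$ on matrices, by $P_g$ on vectors, and trivially on scalars. We also write $g$ for the resulting orthogonal operator on $\mathbb W$. This covers fully connected scalar-output networks with input dimension and width $d$ and any depth $a+1$, with or without biases. The setting of [GO] is $a=2$, $b\in\{1,3\}$, $c=0$.

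For $G\le S_d$, a *$G$-map* is a linear operator on $\mathbb W$ commuting with $G$. Suppose that the network satisfies $N(P_g\mathbf x;gW)=N(\mathbf x;W)$ and that the data distribution is invariant under permuting input coordinates. Then the expected loss is $S_d$-invariant. By the chain rule, its Hessian and GN matrices at $W$, whenever they exist, are $G$-maps for the isotropy group $G=\{g:gW=W\}$. Their blocks on a single square layer are $G$-maps too, with $a=1$ and $b=c=0$. Our results apply to all these matrices, whether or not $W$ is critical.

**Rate of symmetry breaking.** Using natural logarithms, put
$$\kappa(G):=\tfrac1d\log[S_d:G]\in[0,\log d].$$
Condition (1.1) implies $\kappa(G)<\log2$.

**Spectral entropy.** If a symmetric operator $A$ on $\mathbb W$ has eigenvalue multiplicities $m_1,m_2,\dots$, put
$$\mathcal H(A):=\sum_j\frac{m_j}D\log\frac D{m_j}.$$
Thus $e^{\mathcal H(A)}$ is the effective number of distinct eigenvalues. For $\varepsilon>0$, define $\mathcal H_\varepsilon(A)$ by the same formula, with $m_j$ the number of eigenvalues in $[j\varepsilon,(j+1)\varepsilon)$, $j\in\mathbb Z$.

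## 3 Hessian and Gauss–Newton spectra at arbitrary index

**Theorem 1** (Informal). *At a point with arbitrary isotropy group $G$, the Hessian and GN matrices:*

1. *have effectively $O(a\,[S_d:G]^{2/d})$ distinct eigenvalues;*
2. *have, if $|G|\ge(d-p)!$, at most about $ap^2$ distinct eigenvalues in total, and lie in a common space of dimension at most about $a^2p^4$.*

*These bounds are optimal for $G$-maps.*

**Comparison with the small-index theorem.** Fix $\kappa>0$ and let the index be about $e^{\kappa d}$. If $\kappa<\log2$, then (1.1) requires $p=\Theta(d)$, so [GO] allows $\Theta(d^2)$ distinct eigenvalues. If $\kappa>\log2$, it does not apply. For every fixed $\kappa$, Theorem 1 allows at most
$$(1+o(1))\,a\,(\kappa d/\log d)^2$$
distinct eigenvalues, and their effective number is at most $(2+o(1))ae^{2\kappa}$. For $a=2$ and $\kappa\to0$, the latter tends to four, the number of bulk eigenvalues in [GO].

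**Groups without large alternating blocks.** The argument of [GO] passes to a subgroup that permutes one large set of neurons and fixes the rest. Even with many such sets, this cannot give the first assertion. For example, $S_{d/2}$ acting simultaneously on two copies of $[d/2]$ contains no 3-cycle, so no such set is available. Theorem 1 still yields an eigenvalue of multiplicity $\Omega(d)$ from the order of the group alone. Our proof instead treats a random element of $G$ as a random integer vector and estimates its entropy.

## 4 The entropy bound does not need a group

For a symmetric operator $A$ on $\mathbb W$, define its set of approximate symmetries by
$$\Sigma_\varepsilon(A):=\{g\in S_d:\ \|gA-Ag\|_F\le\varepsilon\sqrt D\}.$$
This set contains every $g$ with $\|gA-Ag\|_{\rm op}\le\varepsilon$. It need not be closed under multiplication, so no isotypic decomposition is available.

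**Theorem 2.** *For every symmetric operator $A$ on $\mathbb W$ and every $\varepsilon>0$,*
$$\mathcal H_\varepsilon(A)\le\frac2d\log\frac{d!}{|\Sigma_\varepsilon(A)|}+\log a+16.$$

The spectrum is resolved at the same scale $\varepsilon$ as the error in the symmetry, with no factor depending on $d$. The proof is in Appendix A.

For diagonal $A$, inequalities of this type concern the pair marginals of a random permutation. They belong to the circle of Shearer's lemma (Chung et al., 1986) and its versions for permutations (Carlen et al., 2006; Bristiel & Caputo, 2021). The difficulty in Theorem 2 is that the eigenvectors of $A$ may bear no relation to the coordinates being permuted.

## 5 Formal statement of Theorem 1

**Theorem 1** (Formal). *Let $G\le S_d$ be any subgroup and let $A$ be a symmetric $G$-map on $\mathbb W$.*

*(a) $\mathcal H(A)\le2\kappa(G)+\log a+16$.*

*(b) If $d\to\infty$ and $\kappa(G)=o(\log d)$, then $\mathcal H(A)\le2\kappa(G)+\log(2a)+o(1)$.*

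*(c) For every $\eta>0$ there is $p_0$, depending only on $\eta$, with the following property. If $p_0\le p\le d$ and $|G|\ge(d-p)!$, then $A$ has at most $(1+\eta)ap^2$ distinct eigenvalues, and the space of all $G$-maps has dimension at most $(1+\eta)a^2p^4$.*

Each part is sharp.

**Proposition 1.**

*(a) For every $\kappa\in[0,\log d]$ there are a group $G$ with $\kappa(G)\le\kappa$ and a symmetric $G$-map $A$ whose multiplicities are all at most $16d^2e^{-2\kappa}$. In particular, $\mathcal H(A)\ge2\kappa+\log a-3$.*

*(b) If $G=S_{d-p}$ and $p=o(d)$, some symmetric $G$-map has $\mathcal H(A)=2\kappa(G)+\log(2a)+o(1)$.*

*(c) If $G=S_{d-p}$, some symmetric $G$-map has at least $ap^2$ distinct eigenvalues, and the space of $G$-maps has dimension at least $a^2p^4$.*

**Corollary 1.** *Fix $a$ and let $\kappa=\kappa_d\in[0,\log d]$. Consider all symmetric $G$-maps for all groups with $\kappa(G)\le\kappa$.*

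1. *The least possible value of the largest multiplicity lies between $e^{-16}d^2e^{-2\kappa}$ and $16d^2e^{-2\kappa}$. It is therefore $\Theta(d^2)$ if and only if $\kappa=O(1)$.*
2. *Let $h=2\kappa+\log a+16$ and $0<\eta<1$. All but at most $\eta D$ eigenvalues take one of at most $e^{h/\eta}$ values, each of multiplicity at least $De^{-h/\eta}$.*
3. *The largest possible number of distinct eigenvalues is $o(d^2)$ if and only if $\kappa=o(\log d)$.*

Theorem 1 is proved in Appendix B. Proposition 1 and Corollary 1 are proved in Appendix C, which also realizes Proposition 1(a) by a layerwise Hessian at a global minimum.

## 6 Concluding remarks

The index controls the spectrum far beyond the range (1.1). As symmetry is broken further, the guaranteed multiplicity falls like $d^2[S_d:G]^{-2/d}$, from order $d^2$ down to order one.

Like Theorem 1 of [GO], our results concern multiplicities under the simultaneous action of $S_d$ on layers of equal width, and they do not locate the eigenvalues. For bounded $p$, the list in [GO] is already exact for $S_{d-p}$. The constant $16$ has not been optimized, so Theorems 1(a) and 2 are informative only for wide layers.

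## References

- [GO] *Geometry & Optimization of Three-Layer Networks: Symmetry Breaking as a Unifying Principle.* Manuscript.
- Y. Arjevani. Symmetry & critical points. arXiv:2408.14445, 2024.
- Y. Arjevani. Eigenvalues of the Hessian in deep learning: the origin of symmetry and its breaking. arXiv:2610.09919, 2026.
- Y. Arjevani, M. Field. Analytic characterization of the Hessian in shallow ReLU models: a tale of symmetry. NeurIPS, 2020.
- Y. Arjevani, M. Field. Analytic study of families of spurious minima in two-layer ReLU neural networks: a tale of symmetry II. NeurIPS, 2021.
- L. Babai, P. Cameron, P. Pálfy. On the orders of primitive groups with restricted nonabelian composition factors. *J. Algebra* 79, 1982.
- R. Bhatia. *Matrix Analysis.* Springer, 1997.
- A. Bristiel, P. Caputo. Entropy inequalities for random walks and permutations. arXiv:2109.06009, 2021.
- E. Carlen, E. Lieb, M. Loss. An inequality of Hadamard type for permanents. *Methods Appl. Anal.* 13, 2006.
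- F. Chung, R. Graham, P. Frankl, J. Shearer. Some intersection theorems for ordered sets and graphs. *J. Combin. Theory A* 43, 1986.
- C. Davis. A Schwarz inequality for convex operator functions. *Proc. AMS* 8, 1957.
- J. Dixon, B. Mortimer. *Permutation Groups.* Springer, 1996.
- B. Ghorbani, S. Krishnan, Y. Xiao. An investigation into neural net optimization via Hessian eigenvalue density. ICML, 2019.
- M. Hayashi. Optimal sequence of quantum measurements in the sense of Stein's lemma in quantum hypothesis testing. *J. Phys. A* 35, 2002.
- M. Kühn, B. Rosenow. Explaining near-zero Hessian eigenvalues through approximate symmetries in neural networks. arXiv:2607.07845, 2026.
- G. Lindblad. Completely positive maps and entropy inequalities. *Comm. Math. Phys.* 40, 1975.
- A. Maróti. On the orders of primitive groups. *J. Algebra* 258, 2002.
- O. Regev, N. Stephens-Davidowitz. A reverse Minkowski theorem. arXiv:1611.05979, 2016.
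- L. Sagun, U. Evci, V. U. Güney, Y. Dauphin, L. Bottou. Empirical analysis of the Hessian of over-parametrized neural networks. arXiv:1706.04454, 2017.

## A Integer vectors, matrix logarithms and the proof of Theorem 2

We write $\operatorname{Ent}$ for Shannon entropy and $\preceq$ for the positive semidefinite order. Spaces of matrices carry the Frobenius inner product. We use the following standard facts (Bhatia, 1997, Chapters II and V; Davis, 1957).

- On positive definite matrices, $\log$ is operator monotone and operator concave. For an isometry $V$, one has $V^\top(\log B)V\preceq\log(V^\top BV)$.
- The function $B\mapsto\operatorname{tr}e^B$ is monotone on symmetric matrices.
- (Weyl) The logarithms of the moduli of the eigenvalues of an invertible matrix are majorized by the logarithms of its singular values.

Put $\vartheta(s)=\sum_{k\in\mathbb Z}e^{-sk^2}$. By Poisson summation, $\sum_ke^{-s(k+t)^2}\le\vartheta(s)$ for all real $t$.

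### One integer vector

The triangular summation in the next proof is the usual Gram–Schmidt estimate for the Gaussian mass of a lattice; see Regev & Stephens-Davidowitz (2016) for background.

**Lemma 1.** *If $X$ is a finitely supported random vector in $\mathbb Z^n$ and $Q\succeq0$, then*
$$\operatorname{Ent}(X)\le\mathbb E\langle X,QX\rangle+\mathbb E\|X\|^2+\operatorname{tr}e^{-Q}.$$

*Proof.* Write $Q+I=U^\top U$ with $U$ upper triangular, and put $s_i=U_{ii}^2$. By Gibbs' inequality, it suffices to show that $Z=\sum_{x\in\mathbb Z^n}e^{-\|Ux\|^2}$ satisfies $\log Z\le\operatorname{tr}e^{-Q}$.

We have $\|Ux\|^2=\sum_is_i(x_i+t_i)^2$, where $t_i$ depends only on $x_{i+1},\dots,x_n$. Summing over $x_1,x_2,\dots$ in turn gives $Z\le\prod_i\vartheta(s_i)$. The singular values of $U$ are at least one, so $s_i\ge1$. For $s\ge1$,
$$\log\vartheta(s)\le\frac{2e^{-s}}{1-e^{-3}}\le e^{1-s}.$$
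By Weyl's theorem, $(\log s_i)$ is majorized by the logarithms of the eigenvalues of $Q+I$. Since $t\mapsto\exp(1-e^t)$ is convex on $[0,\infty)$, it follows that $\sum_ie^{1-s_i}\le\operatorname{tr}e^{-Q}$. ∎

### Two integer vectors

Let $E,F$ be Euclidean coordinate spaces, and let $\operatorname{tr}_E,\operatorname{tr}_F$ denote the partial traces on $E\otimes F$. For a symmetric operator $B$ on $E\otimes F$ and a unit vector $u\in E$, define a symmetric operator $[B]_u$ on $F$ by
$$\langle v,[B]_uv\rangle=\langle u\otimes v,B(u\otimes v)\rangle.$$
For a unit vector $v\in F$, define $[B]_v$ on $E$ likewise. The next lemma is a form of the monotonicity of quantum relative entropy (Lindblad, 1975). We include a direct proof.

**Lemma 2.** *If $\tau\succ0$ and $u\in E$ is a unit vector, then $\log\operatorname{tr}\exp([\log\tau]_u)\le\langle u,\log(\operatorname{tr}_F\tau)\,u\rangle$.*

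*Proof.* Let $(f_i)$ be an orthonormal eigenbasis of $[\log\tau]_u$, with eigenvalues $\lambda_i$. Let $\tau_i$ be the compression of $\tau$ by the isometry $x\mapsto x\otimes f_i$. Then $\sum_i\tau_i=\operatorname{tr}_F\tau$ and $\lambda_i\le\langle u,(\log\tau_i)u\rangle$. Put $Z=\sum_ie^{\lambda_i}$ and $p_i=e^{\lambda_i}/Z$. By operator concavity,
$$\log Z=\sum_ip_i(\lambda_i-\log p_i)\le\Big\langle u,\sum_ip_i\log(\tau_i/p_i)\,u\Big\rangle\le\langle u,\log(\operatorname{tr}_F\tau)\,u\rangle.\qquad∎$$

**Lemma 3.** *Let $X\in E$ and $Y\in F$ be jointly distributed integer vectors with $\|X\|^2=m\ge1$ and $\|Y\|^2=n\ge1$. Suppose that $\tau\succ0$ satisfies*
$$\tau\preceq I,\qquad\operatorname{tr}_F\tau\preceq nI,\qquad\operatorname{tr}_E\tau\preceq mI,\qquad\operatorname{tr}\tau\le mn.\tag{A.1}$$
*Then*
$$\mathbb E\langle X\otimes Y,(-\log\tau)(X\otimes Y)\rangle\ge n\operatorname{Ent}(X|Y)+m\operatorname{Ent}(Y|X)-4.7\,mn.$$

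*Proof.* Put $\rho=\frac1n\operatorname{tr}_F\tau$ and $\omega=\tau+\rho\otimes I$. By (A.1), $\omega\preceq2I$ and $\operatorname{tr}_E\omega\preceq2mI$. Write
$$-\log\tau=Q_0+Q_1-(\log2)I,\qquad Q_0=-\log(\omega/2),\quad Q_1=\log\omega-\log\tau.$$
By operator monotonicity, $Q_0\succeq0$, $Q_1\succeq0$ and $Q_1\succeq(\log\rho)\otimes I-\log\tau$. For a unit vector $u\in E$, Lemma 2 therefore gives
$$\operatorname{tr}e^{-[Q_1]_u}\le e^{-\langle u,(\log\rho)u\rangle}\operatorname{tr}\exp([\log\tau]_u)\le n.$$
Apply Lemma 1 to $Y$ conditionally on $X$, with $Q=[Q_1]_u$ and $u=X/\sqrt m$. Averaging over $X$,
$$\operatorname{Ent}(Y|X)\le\tfrac1m\mathbb E\langle X\otimes Y,Q_1(X\otimes Y)\rangle+2n.$$
Lemma 2 applied to $\omega/2$, with the factors exchanged, gives $\operatorname{tr}e^{-[Q_0]_v}\le m$ for every unit vector $v\in F$. In the same way,
$$\operatorname{Ent}(X|Y)\le\tfrac1n\mathbb E\langle X\otimes Y,Q_0(X\otimes Y)\rangle+2m.$$
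Multiply these inequalities by $m$ and $n$, respectively, and add. The claim follows since $4+\log2<4.7$. ∎

### Proof of Theorem 2

Let $g$ be uniformly distributed on $\Sigma_\varepsilon(A)$, and regard it as a vector in $\operatorname{End}(\mathbb W)$. We construct a positive definite operator $\mathcal T$ on this space and estimate $\mathbb E\langle g,(-\log\mathcal T)g\rangle$ from both sides.

**Step 1: the upper estimate.** Let $\Pi_j$ be the spectral projection of $A$ for $[j\varepsilon,(j+1)\varepsilon)$, with rank $m_j$. Only indices with $m_j>0$ are used. Put
$$\nu(k)=\frac{e^{-k^2/8}}{\vartheta(1/8)},\qquad\sigma_j=\sum_i\frac{\nu(i-j)}{m_i}\Pi_i,\qquad\mathcal T(Z)=\sum_j\sigma_jZ\Pi_j.$$
Then $\sigma_j\succ0$ and $\operatorname{tr}\sigma_j\le1$. The operator $\mathcal T$ acts on $\Pi_i\operatorname{End}(\mathbb W)\Pi_j$ as the scalar $\nu(i-j)/m_i$.

Let $\hat A=\sum_jj\Pi_j$. Since $\sum_j\|\Pi_ig\Pi_j\|_F^2=m_i$, we have
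$$\langle g,(-\log\mathcal T)g\rangle=\sum_im_i\log m_i+D\log\vartheta(1/8)+\tfrac18\|\hat Ag-g\hat A\|_F^2.$$
Because $\|\hat A+\frac12I-A/\varepsilon\|_{\rm op}\le\frac12$, the last norm is at most $2\sqrt D$. Also $\vartheta(1/8)\le1+\sqrt{8\pi}<e^{1.8}$. Hence
$$\tfrac1D\langle g,(-\log\mathcal T)g\rangle\le\log D-\mathcal H_\varepsilon(A)+2.3.\tag{A.2}$$

We need one further property of $\mathcal T$. Let $\iota_k:\mathcal Y\to\mathbb W$ be isometries with mutually orthogonal ranges, and let $B:\mathbb W\to\mathcal Y$ be linear. The positive semidefinite operator $\sum_k\iota_k^\top\sigma_j\iota_k$ has trace at most one, so it is $\preceq I$. Therefore
$$\sum_k\langle\iota_kB,\mathcal T(\iota_kB)\rangle\le\sum_j\operatorname{tr}(B^\top B\,\Pi_j)=\|B\|_F^2.\tag{A.3}$$
In particular, $\mathcal T\preceq I$.

**Step 2: separating rows from columns.** Split $[d]$ into two parts whose sizes differ by at most one, and repeat within each part until only singletons remain. Each split $T=S\sqcup S'$ gives two *rectangles*, $S\times S'$ and $S'\times S$. The rectangles partition the off-diagonal pairs in $[d]^2$.

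Let $E_S$ be the space of matrices with rows indexed by $[d]$ and columns by $S$. For a rectangle $\beta=S\times S'$, define an isometry $V_\beta:E_S\otimes E_{S'}\to\operatorname{End}(\mathbb W)$ as follows. The operator $V_\beta(X\otimes Y)$ sends each of the $a$ matrix components $W$ to
$$a^{-1/2}\,X\,W_{S\times S'}\,Y^\top,$$
and sends the vector and scalar components to zero. It reads only the coordinates indexed by $\beta$. Let $V_*$ be the inclusion of the space of operators that read only the remaining coordinates, namely the diagonals, vectors and scalars. The ranges of all these isometries are mutually orthogonal.

Let $X_S\in E_S$ consist of the columns of $P_g$ indexed by $S$. It is an integer vector of squared norm $|S|$, and it encodes $g|_S$. With $\beta$ ranging over the rectangles and $*$, we have
$$g=\sum_\beta V_\beta z_\beta,\qquad z_{S\times S'}=\sqrt a\,X_S\otimes X_{S'},$$
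where $z_*$ is the restriction of $g$ to the remaining coordinates. The weights $w_\beta=\|z_\beta\|^2/D$ are positive, do not depend on $g$, and sum to one.

Put $V=\bigoplus_\beta V_\beta$ and $\tau_\beta=V_\beta^\top\mathcal TV_\beta$. By Cauchy–Schwarz,
$$V^\top\mathcal TV\preceq\bigoplus_\beta\tau_\beta/w_\beta,$$
a weighted form of the pinching inequality of Hayashi (2002). The isometry inequality and operator monotonicity of $\log$ now give
$$\langle g,(-\log\mathcal T)g\rangle\ge\sum_\beta\langle z_\beta,(-\log\tau_\beta)z_\beta\rangle-D\operatorname{Ent}(w).\tag{A.4}$$

To bound $\operatorname{Ent}(w)$, define $\Psi(T)=\sum_{\beta\subseteq T\times T}|\beta|\log(|T|^2/|\beta|)$ for each part $T$. A distribution on four points has entropy at most $\log4$, so a split $T=S\sqcup S'$ satisfies
$$\Psi(T)\le|T|^2\log4+\Psi(S)+\Psi(S').$$
Since $|S|^2+|S'|^2\le\frac59|T|^2$, induction gives $\Psi(T)\le\frac94|T|^2\log4$. With $\gamma=ad^2/D$, we obtain
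$$\operatorname{Ent}(w)\le\gamma\frac{\Psi([d])}{d^2}+\gamma\log\frac1\gamma+w_*\log\frac1{w_*}\le\frac94\log4+\frac2e<3.9.\tag{A.5}$$

**Step 3: each rectangle satisfies (A.1).** Let $\beta=S\times S'$, and put $E=E_S$, $F=E_{S'}$, $m=|S|$ and $n=|S'|$. The first condition follows from $\mathcal T\preceq I$.

For a unit vector $u\in E$, $k\in[d]$ and $l\in S'$, we can write $V_\beta(u\otimes e_ke_l^\top)=\iota_kB_l$. Here $B_l:\mathbb W\to(\mathbb R^d)^a$ sends each matrix component $W$ to $a^{-1/2}uW_{S\times\{l\}}$, and $\iota_k$ places these $a$ vectors in the $k$th columns. We have $\|B_l\|_F=1$. Summing (A.3) over $l$ gives $\langle u,(\operatorname{tr}_F\tau_\beta)u\rangle\le n$. Exchanging rows and columns gives $\operatorname{tr}_E\tau_\beta\preceq mI$.

Finally, for $(l,l')\in\beta$, write $V_\beta(e_ke_l^\top\otimes e_{k'}e_{l'}^\top)=\iota_{kk'}B_{ll'}$. Here $B_{ll'}:\mathbb W\to\mathbb R^a$ reads the $(l,l')$ entries and multiplies them by $a^{-1/2}$, and $\iota_{kk'}$ places them in position $(k,k')$. Again $\|B_{ll'}\|_F=1$. Summing (A.3) over $(l,l')$ gives $\operatorname{tr}\tau_\beta\le mn$.

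**Step 4: telescoping.** Put $\Phi(S)=|S|\operatorname{Ent}(X_S)$. For a split $T=S\sqcup S'$, the chain rule gives
$$|S'|\operatorname{Ent}(X_S|X_{S'})+|S|\operatorname{Ent}(X_{S'}|X_S)=\Phi(T)-\Phi(S)-\Phi(S').$$
Summed over all splits, the right side equals
$$\Phi([d])-\sum_i\Phi(\{i\})\ge d\operatorname{Ent}(g)-d\log d.$$
Each split contributes two rectangles, and the term $\beta=*$ in (A.4) is nonnegative because $\tau_*\preceq I$. Lemma 3, (A.4) and (A.5) thus yield
$$\tfrac1D\mathbb E\langle g,(-\log\mathcal T)g\rangle\ge\gamma\Big(\tfrac2d\operatorname{Ent}(g)-\tfrac{2\log d}d-4.7\Big)-3.9\ge\tfrac2d\operatorname{Ent}(g)-10.7.$$
The last step uses $\frac{2\log d}d<0.8$ and $(1-\gamma)\frac2d\operatorname{Ent}(g)\le\frac{6\log d}{d+3}<1.3$.

Comparison with (A.2) gives
$$\mathcal H_\varepsilon(A)\le\log D-\tfrac2d\log|\Sigma_\varepsilon(A)|+13.$$
Since $d!\ge(d/e)^d$, we have $\log D\le\log a+2\log d+1\le\log a+\frac2d\log d!+3$. This proves the theorem. ∎

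## B From index to spectrum: the proof of Theorem 1

All representations are real.

### Alternating blocks

**Lemma 4.** *Let $t\ge6$ be an integer, let $d\ge(et)^6$, and let $G\le S_d$. There are $r\ge0$ disjoint sets $B_1,\dots,B_r\subseteq[d]$, each of size at least $t$ and permuted by $G$, such that $\prod_i\operatorname{Alt}(B_i)\le G$. The number $q$ of points outside them satisfies*
$$q+tr\le t+3\,\frac{\log[S_d:G]}{\log d}.$$

*Proof.* Consider the maximal sets $B$ with $|B|\ge3$ and $\operatorname{Alt}(B)\le G$. The alternating groups on two intersecting sets of size at least three generate the alternating group on their union. Hence the maximal sets are disjoint, and $G$ permutes them. Let their sizes be $n_1\ge\dots\ge n_k$. Let $F$ be the set of remaining points, with $f=|F|$.

The subgroup $G_0$ fixing every point outside $F$ contains no 3-cycle. We bound its order by Bochert's classical argument. Take a smallest set $R\subseteq F$ whose pointwise stabilizer in $G_0$ is trivial, and suppose that $|R|>f/2$. Then some nonidentity $g\in G_0$ fixes $F\setminus R$ pointwise, and it moves some $x\in R$. Some nonidentity $h\in G_0$ fixes $R\setminus\{x\}$ pointwise, and it must move $x$. The supports of $g$ and $h$ meet exactly in $x$, so their commutator is a 3-cycle, a contradiction. Thus $|G_0|\le d^{f/2}$, and
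$$|G|\le d^{f/2}\,k!\prod_in_i!.$$

For $k\ge1$, we have $d!/n_1!\ge(d/e)^{d-n_1}$ and $k!\le d^{k-1}$. Consequently,
$$[S_d:G]\ge\Big(\frac{\sqrt d}e\Big)^f\prod_{i\ge2}\frac{(d/e)^{n_i}}{d\,n_i!}.$$
This also holds for $k=0$, when $f=d$.

Let $n=n_i$ with $i\ge2$, so that $3\le n\le d/2$, and put $m=\min(n,t)$. Then $(d/n)^n\ge(d/t)^m$. This is immediate for $n\le t$. For $n\ge t$, it follows from concavity of $n\log(d/n)$ on $[t,d/2]$ and $t\le d/4$. Using $n!\le e\sqrt n(n/e)^n$,
$$\frac{(d/e)^n}{d\,n!}\ge\frac{(d/t)^m}{e\,d^{3/2}}\ge\Big(\frac{\sqrt d}{et}\Big)^m\ge d^{m/3}.$$
Also $\sqrt d/e\ge d^{1/3}$. Hence $f+\sum_{i\ge2}\min(n_i,t)\le3\log[S_d:G]/\log d$.

Take $B_1,\dots,B_r$ to be the maximal sets of size at least $t$. Then $q+tr=f+\sum_{i\ge1}\min(n_i,t)$, and the claim follows. ∎

**The associated decomposition.** Write $n_i=|B_i|$ and $\Delta=[d]\setminus\bigcup_iB_i$. Each $\operatorname{Alt}(B_i)$ is 4-transitive, so $\prod_i\operatorname{Alt}(B_i)$ and $\prod_i\operatorname{Sym}(B_i)$ have the same orbits on $[d]^4$. They therefore have the same equivariant maps and the same invariant subspaces in $\mathbb R^d$ and in $M(d,d)=\mathbb R^d\otimes\mathbb R^d$.

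Let $U_i$ be the standard representation on $B_i$, of degree $n_i-1$. Then $\mathbb R^d$ is the sum of the $U_i$ and $q+r$ trivial summands. For $i\ne j$, the product $U_i\otimes U_j$ is irreducible, while
$$U_i\otimes U_i\cong\mathbb R\oplus U_i\oplus V_{(n_i-2,2)}\oplus V_{(n_i-2,1,1)}.\tag{B.1}$$
The last two summands have degrees $n_i(n_i-3)/2$ and $(n_i-1)(n_i-2)/2$. All these summands are absolutely irreducible. For $r=1$, $q=p$, $a=2$, $b=1$ and $c=0$, this is the decomposition used in [GO], and it gives the list recalled after (1.1).

### Representations of small degree

We use two published results.

- (Jordan) A finite subgroup of $GL_m(\mathbb C)$ has an abelian normal subgroup whose index is bounded in terms of $m$.
- (Maróti, 2002, sharpening Babai et al., 1982) Let $m\ge4$. A permutation group of degree $q\ge1$ with no alternating composition factor of degree greater than $m$ has order at most $(m!)^{(q-1)/(m-1)}$.

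**Lemma 5.** *Let $K\le S_q$, and let $K_0$ be the intersection of the kernels of its representations of degree less than $t$. Then $[K:K_0]\le C_t^{\,q}$, where $C_t\ge1$ depends only on $t$.*

*Proof.* The quotient $K/K_0$ is a subdirect product of finite linear groups of degree less than $t$. Each of its composition factors occurs in one of these groups. By Jordan's theorem, the nonabelian ones have order bounded in terms of $t$.

Choose $L\le K$ minimal with $LK_0=K$. By minimality, $L\cap K_0$ lies in every maximal subgroup of $L$. It thus lies in the Frattini subgroup and is nilpotent. So $L$ and $K/K_0$ have the same nonabelian composition factors. The second result above gives $[K:K_0]\le|L|\le C_t^{\,q}$. ∎

### Proof of Theorem 1

**Part (a).** For sufficiently small $\varepsilon$, we have $\mathcal H_\varepsilon(A)=\mathcal H(A)$. Since $G\subseteq\Sigma_\varepsilon(A)$, Theorem 2 applies.

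**Part (b).** Apply Lemma 4 with $t=\lceil\log^2d\rceil$. Then $q=o(d)$, and $r\le d/t$ gives $r\log d=o(d)$. Let $G_1\le G$ be the subgroup preserving each $B_i$, and let $K$ be the group it induces on $\Delta$.

For a representation $V$ of $G_1$, put $\Lambda(V)=\sum_U\dim U\log\dim U$, summing over its irreducible summands with repetition. The eigenspaces of $A$ are invariant, so
$$\mathcal H(A)\le\log D-\frac{\Lambda(\mathbb W)}D\le\log D-\frac aD\Lambda(M(d,d)).\tag{B.2}$$
Let $\mathcal U=\bigoplus_iU_i$, so that $\Lambda(\mathcal U)=\sum_in_i\log n_i-o(d)$. From $|G|\le r!\,|K|\prod_in_i!$ and Stirling's formula,
$$\Lambda(\mathcal U)+\log|K|\ge d\log d-\kappa(G)d-o(d).\tag{B.3}$$

Apply part (a) to $K\le S_q$ and the space $M(q,q)$, using a map with distinct eigenvalues on the summands of an orthogonal irreducible decomposition. Since $q!\le q^q$, this gives
$$\Lambda(\mathbb R^\Delta\otimes\mathbb R^\Delta)\ge2q(\log|K|-8q).$$
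The inequality is trivial if $q\le1$. One always has $\Lambda(V\otimes V)\le2\dim V\cdot\Lambda(V)$, so also $\Lambda(\mathbb R^\Delta)\ge\log|K|-8q$.

If $U\subseteq\mathbb R^\Delta$ is irreducible, then so is $U_i\otimes U$. Indeed, $\operatorname{Alt}(B_i)$ acts absolutely irreducibly on the first factor and trivially on the second, so every invariant subspace is $U_i\otimes U'$ with $U'$ invariant. Hence
$$\Lambda(\mathcal U\otimes\mathbb R^\Delta)\ge q\Lambda(\mathcal U)+\dim\mathcal U\cdot(\log|K|-8q).$$
By (B.1), $\Lambda(U_i\otimes U_i)=(n_i-1)^2\log\frac{(n_i-1)^2}2+O(n_i\log n_i)$. Therefore
$$\Lambda(\mathcal U\otimes\mathcal U)\ge2\dim\mathcal U\cdot\Lambda(\mathcal U)-d^2\log2-o(d^2).$$
Add these contributions, counting the mixed one twice. Using $\dim\mathcal U+q=d-r$ and (B.3),
$$\begin{aligned}\Lambda(M(d,d))&\ge2(d-r)\big(\Lambda(\mathcal U)+\log|K|-8q\big)-d^2\log2-o(d^2)\\&\ge d^2\big(2\log d-2\kappa(G)-\log2-o(1)\big).\end{aligned}$$
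Since $D=ad^2(1+O(1/d))$, substitution in (B.2) proves (b).

**Part (c).** Fix $t\ge6$ and let $p\ge(et)^6$. Since $[S_d:G]\le d^p$, Lemma 4 gives
$$q+tr\le4p.\tag{B.4}$$
Now let $K$ be the group induced by $G$ on $\Delta$, and let $K_0$ be as in Lemma 5. Let $q_0$ be the number of points of $\Delta$ whose $K_0$-orbit has size less than $t$. Then $|K_0|\le t^{q_0}(q-q_0)!$, so
$$(d-p)!\le|G|\le(d-q)!\,|K|\le(tC_t)^{4p}(d-q_0)!.$$
If $q_0>p$, this implies $(q_0-p)!\le(tC_t)^{4p}$. Thus, once $p$ is large in terms of $t$,
$$q_0\le(1+1/t)p.\tag{B.5}$$
A tuple in $\Delta^j$ with an entry outside these $q_0$ points has a $K_0$-orbit of size at least $t$. Hence $K_0$ has at most $q_0^j+q^j/t$ orbits on $\Delta^j$.

*Distinct eigenvalues.* Their number is at most the number of irreducible $G$-summands of $\mathbb W$. In $\mathbb R^\Delta\otimes\mathbb R^\Delta$, at most $q^2/t$ summands have degree at least $t$. The others lie in the fixed space of $K_0$, whose dimension is at most $q_0^2+q^2/t$.

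By (B.1), the complement of this block in $M(d,d)$ has $4rq+4r^2+3r$ irreducible summands under $\prod_i\operatorname{Alt}(B_i)$, and hence no more under $G$. The vector and scalar components contribute at most $b(q+2r)+c\le12ap$. By (B.4) and (B.5), the total is at most $ap^2(1+O(1/t))$, with an absolute implied constant.

*Dimension.* The dimension of the space of $G$-maps is the number of $G$-orbits on pairs of coordinates of $\mathbb W$. An orbit of $\prod_i\operatorname{Alt}(B_i)$ on $[d]^4$ is determined by one of 15 equality patterns together with, for each entry, its block or its value in $\Delta$. So $G$ has at most
$$q_0^4+q^4/t+60r(q+r)^3$$
orbits on $[d]^4$. Likewise, it has at most $5(q+r)^3$ orbits on $[d]^j$ for $j\le3$. There are $a^2$ ordered pairs of matrix components and at most $15a^2$ other ordered pairs of components. The dimension is therefore at most $a^2p^4(1+O(1/t))$.

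Choosing $t$ large in terms of $\eta$ completes the proof. ∎

## C Extremal examples and thresholds

**Proof of Proposition 1.** (a) Partition $[d]$ into $r=\lfloor e^\kappa\rfloor$ parts of size at most $\lceil d/r\rceil$, and let $G$ be the group preserving each part. Its index is at most $r^d$. Let $A$ be diagonal, constant on each $G$-orbit of coordinates, with different values on different orbits. Every multiplicity is at most $\lceil d/r\rceil^2\le16d^2e^{-2\kappa}$. The entropy bound follows from $\mathcal H(A)\ge\log(D/\max_jm_j)$.

(b) Put $n=d-p$. Choose $A$ with distinct eigenvalues on the summands of an orthogonal irreducible decomposition. By (B.1),
$$\begin{aligned}\mathcal H(A)&=\log(ad^2)-\frac{n^2\log(n^2/2)+2pn\log n}{d^2}+o(1)\\&=\log(2a)+2\Big(\log d-\frac nd\log n\Big)+o(1).\end{aligned}$$
By Stirling's formula, the expression in the last parentheses is $\kappa(G)+o(1)$.

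(c) The group fixes at least $ap^2$ coordinates. Every operator on their span, extended by zero, is a $G$-map. ∎

**A layerwise Hessian attaining (a).** Consider the three-layer linear network with $S_d$-invariant loss
$$\mathbb E_{\mathbf x\sim\mathcal N(0,I_d)}\|W_3W_2W_1\mathbf x-\mathbf x\|^2.$$
Let $W_1$ and $W_3$ be positive diagonal matrices, constant on each of the $r$ parts above. Choose the squares of their $2r$ values to be distinct primes, and put $W_2=(W_1W_3)^{-1}$. This is a global minimum whose isotropy group in $S_d$ is $G$. The Hessian block of the middle layer is $Z\mapsto2W_3^2ZW_1^2$. Its multiplicities are the products of two part sizes, as in the proof of (a).

**Proof of Corollary 1.** The largest multiplicity is at least $De^{-\mathcal H(A)}$. Together with Theorem 1(a) and Proposition 1(a), this gives the first assertion.

For the second, choose one of the $D$ eigenvalues uniformly and let $m$ be its multiplicity. The nonnegative variable $\log(D/m)$ has mean at most $h$. By Markov's inequality, $m\ge De^{-h/\eta}$ with probability at least $1-\eta$. At most $e^{h/\eta}$ distinct values have such a multiplicity.

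For the third, suppose that $\kappa=o(\log d)$ and take $p=\lceil\sqrt d+\kappa d/(\log d-1)\rceil=o(d)$. Then $d!/(d-p)!\ge(d/e)^p\ge e^{\kappa d}$, so Theorem 1(c) applies. Conversely, for $p=\lfloor\kappa d/\log d\rfloor$, the group $S_{d-p}$ has index at most $e^{\kappa d}$ and admits $ap^2$ distinct eigenvalues. This is $o(d^2)$ only if $\kappa=o(\log d)$. ∎
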